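# Crossing Over: The Sharp $\sqrt{T\log K}$ Term of Full-Information Regularized Regret for Separable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online learning with $K$ arms, adversarial rewards in $[-R,R]$, and the objective $\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$. Lee, Kim, Yun and Yun (2026) showed, under curvature assumptions, that the minimax regret is logarithmic in $T$ for small $\eta$ and of order $\sqrt{T\log K}$ for large $\eta$. We determine the transition between these regimes when there are many arms. For every separable convex regularizer that is differentiable in the interior, an explicit variational formula gives the minimax regret up to an additive $o(R\sqrt{T\log K})$ as $K\to\infty$ and $T/\log K\to\infty$. The error is uniform in $\eta$ and $\psi$, and no curvature or Legendre assumption is needed. The formula yields the dependence of the transition on the reference policy of KL regularization. It also shows that the known sufficient thresholds for Tsallis and Burg entropy can be too large by polynomial factors. For Shannon entropy, in the same limit, we find the minimax regret up to a factor $1+o(1)$ for all $\eta$. The lower bound comes from a tournament that follows the mirror map, and the upper bound shows that no adversary does better than such a tournament.

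## 1 Introduction

Let $\Pi=\Delta_K$, and fix a convex regularizer $\psi$ and a coefficient $\eta>0$. In round $t=1,\dots,T$, a learner picks $\pi_t\in\Pi$. It then sees the next vector $r_t\in[-R,R]^K$ of a sequence chosen in advance, and earns $J_\eta(\pi_t;r_t)$, where $J_\eta(\pi;r):=\langle r,\pi\rangle-\eta^{-1}\psi(\pi)$. Following Lee et al. (2026), we consider the ***$\psi$-minimax regularized regret***

$$\mathfrak R_\eta(T;\psi):=\inf_{\mathcal A}\sup_{r_1,\dots,r_T}\mathbb E^{\mathcal A}\Big[\max_{\pi\in\Pi}\sum_{t=1}^T\{J_\eta(\pi;r_t)-J_\eta(\pi_t;r_t)\}\Big].$$

**Known results and gaps.** Logarithmic upper bounds for such objectives go back to composite online optimization (Duchi et al., 2010). Lee et al. (2026) proved matching $\Omega(\log T)$ lower bounds, with the other parameters fixed, for separable Legendre regularizers with two-sided curvature bounds. They also proved the upper bound $R\sqrt{2T\log K}+2R$, and the lower bound $\frac1{32}R\sqrt{T\log K}$ under a sufficient condition on $\eta$. They leave the necessity of this condition open. In their discussion of bandits, they also ask how the transition depends on the reference policy.

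The gap between the two regimes is not only a matter of constants. For Shannon entropy at $\eta R=\sqrt{T\log K}$, their lower and upper bounds differ by a factor of order $\log K$.

Other results do not close this gap. For $\psi=0$, the value $R\sqrt{2T\log K}$ is asymptotically exact (Cesa-Bianchi et al., 1997; Orabona and Pál, 2015). When the adversary supplies the curvature, interpolating upper bounds (Bartlett et al., 2007) and some exact values (Abernethy et al., 2008) are known. Negrea et al. (2021) use $f$-divergences inside the algorithm to obtain optimal quantile regret, but their objective is unregularized. A recent preprint (arXiv:2612.25866) attains the minimax regret of every proper loss within a factor of $\log T$ times the number of outcomes, which is too coarse to see the transition. We therefore ask:

*Given $\psi$ and $\eta$, what fraction of $R\sqrt{2T\log K}$ can the adversary still force?*

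**Contributions.** All results concern full information, with $K\to\infty$.

- **Separable regularizers.** For every regularizer satisfying Assumption 1, we prove lower and upper bounds that agree up to $o(R\sqrt{T\log K})$ when $T/\log K\to\infty$ (**Theorems 3.1 and 3.2**). This class contains every regularizer covered by the lower bounds of Lee et al. (2026).
- **Shannon entropy.** One closed-form curve gives the minimax regret up to a factor $1+o(1)$, from $\frac12\eta R^2\log T$ to $R\sqrt{2T\log K}$ (**Theorem 4.1**). A retuning of the C-FTRL algorithm of Lee et al. (2026) attains it.
- **Instances.** We evaluate the formula for KL divergence with an arbitrary reference, and for Tsallis, Burg and chi-squared regularization (**Section 5**).

## 2 Preliminaries

**Assumptions.** Throughout, $L:=\log K$. We impose one condition.

**Assumption 1** (Separability)**.** *We have $\psi(\pi)=\sum_i\phi_i(\pi_i)$, where each $\phi_i:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and lower-semicontinuous, and is finite and differentiable on $(0,1)$.*

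The functions $\phi_i$ may differ across arms and may depend on $K$ and $T$.

**Floors.** Bounded rewards cannot always drive the weight of an unwanted arm to zero. For $q\in(0,1)$, fix a minimizer $x^q$ of $\sum_i\phi_i(x_i)$ over $x\ge0$ with $\sum_ix_i=q$. We call $x^q$ the ***floor*** of mass $q$. First-order optimality gives a number $\gamma(q)$ such that

$$\phi_i'(x_i^q)=\gamma(q)\ \text{ if }x_i^q>0,\qquad \phi_i'(0+)\ge\gamma(q)\ \text{ if }x_i^q=0.$$

For an $f$-divergence from $\rho$, one can take $x^q=q\rho$ and $\gamma(q)=f'(q)$.

**Available variance.** Define

$$v(\Gamma):=\begin{cases}1,&\Gamma\le1,\\ \Gamma(2-\Gamma),&1\le\Gamma\le2,\\0,&\Gamma\ge2.\end{cases}$$

For $\Gamma\le2$, this is the largest variance of a $[-1,1]$-valued variable with mean at least $\Gamma-1$. The function $v$ is nonincreasing and $2$-Lipschitz.

**Definition 2.1.** *For an arm $i$, an integer $k\ge2$, and $y\in[1/k,1)$, let*

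$$W_i(k,q,y):=\inf_{\lambda>0}\left\{\lambda T+\frac{R^2}{2}\,v\!\left(\frac{\phi_i'(y)-\gamma(q)}{\eta R}\right)\int_{1/k}^{y}\frac{dx}{x\,[\lambda+\eta^{-1}(\phi_i'(y)-\phi_i'(x))]}\right\}.$$

*The **score** of arm $i$ is $S_i(k,q):=\sup_yW_i(k,q,y)$. The **tournament value** is*

$$\mathcal V_\eta(T;\psi):=\sup_{q\in(0,1)}\ \max_{A\subseteq[K],\,|A|\ge2}\ (1-q)\min_{i\in A}S_i(|A|,q).$$

When all $\phi_i$ coincide, the best choice is $A=[K]$, and only three scalar variables remain.

## 3 Separable Regularizers with Many Arms

### 3.1 Matching Regularized Regret Bounds

We begin with the lower bound.

**Theorem 3.1** (Regret Lower Bound)**.** *For every $\epsilon>0$ there is $N_\epsilon$, depending only on $\epsilon$, with the following property. If $K\ge N_\epsilon$ and $T\ge N_\epsilon\log K$, then for all $\eta,R>0$ and all $\psi$ satisfying Assumption 1,*

$$\mathfrak R_\eta(T;\psi)\ge\mathcal V_\eta(T;\psi)-\epsilon R\sqrt{T\log K}.$$

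*Proof Sketch.* The full proof is in Appendix B. Take $R=\eta=1$.

**Step 1: Tournament.** Arms of $A$ compete in groups of size $e^\Delta$. In a stage of $T_j$ rounds, the arm with the largest centered reward in each group advances. Its centered reward is about $\sqrt{2vT_j\Delta}$.

**Step 2: Following the mirror map.** Each stage has a weight $x$, which grows by the factor $e^\Delta$ from one stage to the next. A surviving arm has mean reward $\phi_i'(x)$, up to a common shift. A comparator that gives this arm weight at most $y$ loses at most $\phi_i'(y)-\phi_i'(x)$ per round and per unit of mass. An eliminated arm keeps its last mean and weight, so it causes no further loss.

**Step 3: Allocating time.** Maximizing gain minus loss subject to $\sum_jT_j\le T$ gives $W_i$, with $\lambda$ as the Lagrange multiplier. The floor absorbs mass $q$, which leaves $1-q$ for the winners. □

To leading order, no other adversary does better.

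**Theorem 3.2** (Regret Upper Bound)**.** *The threshold $N_\epsilon$ can be chosen so that, under the conditions of Theorem 3.1,*

$$\mathfrak R_\eta(T;\psi)\le\mathcal V_\eta(T;\psi)+\epsilon R\sqrt{T\log K}.$$

*Proof Sketch.* The full proof is in Appendix C. By minimax duality, it suffices to consider a random reward sequence with a known law. Draw an arm $I$ from the hindsight comparator, and follow its posterior weight over time. In any block of rounds, the noise collected by $I$ is controlled by the growth of the logarithm of this weight. Convexity charges $I$ for the time during which its weight is small. Thus the path of $I$ obeys the same budget as a tournament winner. □

### 3.2 Discussions

**Tightness of Regret Bounds.** Along any sequence of problems with $K\to\infty$ and $T/\log K\to\infty$, the regret has order $R\sqrt{T\log K}$ if and only if $\mathcal V_\eta$ does. In that case their ratio tends to one. When $\mathcal V_\eta=o(R\sqrt{T\log K})$, the theorems say only that the regret is also of smaller order.

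**Local and global geometry.** The logarithmic lower bound of Lee et al. (2026) uses the curvature near one policy. The tournament value integrates along a path on which a weight may grow by a factor $K$. This path supplies the missing factor $\log K$.

**Origins of the techniques.** The duality is due to Abernethy et al. (2009). Tracking the posterior of the comparator follows Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Bounding the noise of a selected coordinate by information follows Russo and Zou (2016). Elimination adversaries go back to mistake bounds (Littlestone, 1988). Our additions are the coupling of elimination to the mirror map and the matching pathwise converse.

## 4 Shannon Entropy across Both Regimes

### 4.1 Minimax-Optimal Regularized Regret

For $H(\pi)=\sum_i\pi_i\log\pi_i$, the additive error can be replaced by a relative one. Define

$$G(x):=\operatorname{arsinh}x+x\sqrt{1+x^2}-x^2=\inf_{z>0}\Big\{\frac{2x^2}{z}+\frac12\log(1+z)\Big\}.\tag{1}$$

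For $x=\sinh u>0$, the infimum is attained at $1+z=e^{2u}$. Since $G'(x)=2(\sqrt{1+x^2}-x)$, the ratio $G(x)/x$ decreases from $2$ to $0$. Also $G(x)\sim\log x$ as $x\to\infty$.

**Theorem 4.1** (Shannon Crossover)**.** *Let $L_*:=\min\{\log K,\eta R,(\eta R)^2\}$. Along any sequence with $K\to\infty$ and $T/(1+\min\{\eta R,\log K\})\to\infty$,*

$$\mathfrak R_\eta(T;H)=(1+o(1))\,\eta R^2\,G\!\left(\frac{\sqrt{TL_*/2}}{\eta R}\right).$$

*This value is attained by C-FTRL, $\pi_{t,i}\propto\exp\big(\sum_{s<t}r_{s,i}/(\xi+t/\eta)\big)$, for a suitable $\xi>0$.*

*Proof Sketch.* See Appendix D. When the argument of $G$ is bounded, the lower bound follows from Theorem 3.1. When it diverges, we draw the arm means independently from a Beta prior. The prior is narrow enough that the posterior Gibbs policy stays spread over many arms of nearly maximal variance. Round $t$ then costs about $\eta R^2/(2t)$. □

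### 4.2 Discussions

When the argument of $G$ diverges, Theorem 4.1 reads

$$\mathfrak R_\eta(T;H)\sim\frac{\eta R^2}{2}\log\frac{T}{\max\{1,\ \eta R,\ (\eta R)^2/\log K\}}.$$

The bounds of Lee et al. (2026) place the leading constant between roughly $0.03$ and $1$, and it equals $1/2$. Their lower bound starts to grow logarithmically at $T\asymp(\eta R)^2$. For $\eta R\ge\log K$, the regret starts to do so earlier by a factor $\log K$.

## 5 Instantiating the Regret Bounds

In this section $R=1$, $K\to\infty$ and $T/\log K\to\infty$. We write $\simeq$ for equality up to $o(\sqrt{T\log K})$, uniformly in $\eta$ and $\rho$. The proofs are in Appendix E.

**KL Divergence.** Put $\Lambda(a,\ell):=a\eta\,G\big(\sqrt{T\ell/(2a)}/\eta\big)$, with $\Lambda(0,\ell):=0$.

**Corollary 5.1.** *If $\rho\in\Pi$ satisfies $\rho_1\ge\dots\ge\rho_K>0$, then*

$$\mathfrak R_\eta\big(T;D_{\rm KL}(\cdot,\rho)\big)\simeq\max_{2\le k\le K}\Lambda\Big(v\big(\eta^{-1}\log(1/\rho_k)\big),\ \log k\Big).$$

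*In particular, the regret is $\Omega(\sqrt{T\log K})$ if and only if, for some fixed $c>0$, both of the following eventually hold: $\eta\ge c\sqrt{T\log K}$, and at least $K^c$ arms satisfy $\log(1/\rho_i)\le(2-c)\eta$.*

The sufficient condition of Lee et al. (2026, Proposition F.6) multiplies $\sqrt{T/\log K}$ by the average of $\log(1/\rho_i)$. The sharp condition uses a quantile, and the requirements from $T$ and from $\rho$ do not multiply.

**Tsallis and Burg Entropy.** Both have $\phi_i'(x)=-ax^{-\beta}$. For Tsallis entropy with fixed $\alpha\in(0,1)$, we have $\beta=1-\alpha$ and $a=\alpha/(1-\alpha)$. For Burg (BIS) entropy, $a=\beta=1$. Write $[z]_1^K:=\min\{K,\max\{1,z\}\}$.

**Corollary 5.2.** *For these regularizers,*

$$\mathfrak R_\eta(T;\psi)\simeq A_\beta\!\left(\frac{aK^\beta}{\eta}\right)\sqrt{2T\log K_{\rm eff}},\qquad K_{\rm eff}:=\Big[\big(\eta/(a\sqrt T)\big)^{1/\beta}\Big]_1^K,$$

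*where $A_\beta(w):=\sup_{0<q<1}(1-q)\sqrt{v(wq^{-\beta})}$.*

The factor $A_\beta(w)$ is positive exactly when $w<2$, and it tends to one as $w\to0$. For example, take Burg entropy with $T=K$ and $\eta=CK$ for fixed $C$. The regret has order $\sqrt{T\log K}$ exactly when $C>1/2$. The earlier sufficient threshold is of order $K^{3/2}/\sqrt{\log K}$.

**Chi-Squared Divergence.** This regularizer is not Legendre, so it lies outside the earlier framework.

**Corollary 5.3.** *For $\psi(\pi)=K\sum_i\pi_i^2-1$, we have $\mathfrak R_\eta(T;\psi)\simeq\sqrt{2T\log[\eta/\sqrt T]_1^K}$.*

## 6 Conclusion

With many arms and $T\gg\log K$, the square-root term of full-information regularized regret equals the tournament value for every regularizer satisfying Assumption 1. For Shannon entropy, one curve describes both regimes and the transition between them. Our general upper bound is not constructive, and a simple algorithm attaining it would be useful. Nonseparable regularizers and bandit feedback are not covered.

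## References

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

P. Bartlett, E. Hazan, and A. Rakhlin. Adaptive online gradient descent. *NeurIPS*, 2007.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3), 1997.

J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. Composite objective mirror descent. *COLT*, 2010.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

J. Lee, Y. Kim, C. Yun, and S.-Y. Yun. Looking through the mirror: Minimax-optimal regularized regrets in online learning and bandits. *NeurIPS*, 2026.

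N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

*Near-optimal regret in U-calibration for every proper loss.* arXiv:2612.25866, 2026.

J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

W. Stout. *Almost Sure Convergence*. Academic Press, 1974.

E. Takimoto and M. Warmuth. The minimax strategy for Gaussian density estimation. *COLT*, 2000.

## A Conventions and Supporting Lemmas

Dividing the objective by $R$ and absorbing $\eta R$ into $\psi$ rescales $\mathfrak R$ and $\mathcal V$ in the same way. In Appendices A–C we therefore set $R=\eta=1$ and drop these parameters.

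Fix an integer $n\ge5$, and put $\varepsilon_n:=\sqrt{TL/n}$. In these appendices, $O(\cdot)$ hides universal constants. ***Eventually*** means that $K$ and $T/L$ exceed thresholds depending only on $n$. Since $n$ is arbitrary, it suffices to prove that Theorems 3.1 and 3.2 eventually hold with error $O(\varepsilon_n)$.

Let $\Phi(w):=\max_{\pi}J(\pi;w)$. For a random reward sequence with natural filtration $(\mathcal F_t)$, write

$$m_t:=\mathbb E[r_t\mid\mathcal F_{t-1}],\qquad\zeta_t:=r_t-m_t.$$

For an $\mathcal F_T$-measurable policy $\theta$, define

$$\mathrm{gap}_t:=\Phi(m_t)-J(\theta;m_t)\ge0,\qquad \mathcal R:=\mathbb E\sum_t\langle\theta,\zeta_t\rangle-\mathbb E\sum_t\mathrm{gap}_t.$$

**Lemma A.1** (Duality)**.** *$\mathfrak R$ is the supremum of $\mathcal R$ over reward laws and comparators $\theta$. It suffices to take $\theta$ optimal in hindsight. In particular, $\mathfrak R\ge0$.*

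*Proof.* We have $\mathcal R=\mathbb E\sum_t\{J(\theta;r_t)-\Phi(m_t)\}$. Any learner earns at most $\mathbb E\Phi(m_t)$ in expectation in round $t$, so $\mathfrak R\ge\mathcal R$. Constant rewards give $\mathfrak R\ge0$.

For the converse we use Theorem 1 of Abernethy et al. (2009). It applies to a compact convex decision set, a compact outcome set, and a continuous loss that is convex in the decision. It states that the minimax regret is the supremum, over laws of the outcome sequence, of the expected sum of the minimal conditional losses minus the minimal cumulative loss.

Apply it to the decision set $\{(\pi,z):\psi(\pi)\le z\le\min\psi+2\}$ with loss $z-\langle r,\pi\rangle$. Every maximizer of $J(\cdot;w)$ with $w\in[-1,1]^K$ satisfies $\psi\le\min\psi+2$. The restriction therefore changes neither $\Phi$ nor the comparator. □

By Hoeffding's lemma, a sum $X$ of $s$ consecutive vectors $\zeta_t$ has sub-Gaussian coordinates with variance proxy $s$. Hence $\mathbb E\max_iX_i\le\sqrt{2sL}$ and $\mathbb E\|X\|_\infty^2=O(sL)$. Cauchy–Schwarz gives

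$$\mathbb E\big[\|X\|_\infty\mathbf 1_E\big]=O(\varepsilon_n)\quad\text{whenever }\mathbb P(E)\le1/n.\tag{2}$$

Two elementary bounds will be used repeatedly. Dropping the derivative term from the integrand in Definition 2.1 gives

$$W_i(k,q,y)\le\sqrt{2\,v(\phi_i'(y)-\gamma(q))\,T\log(ky)}\le\sqrt{2TL}.\tag{3}$$

For a nonincreasing function $F$ and $a\ge0$, replacing $\lambda$ by $\lambda+\sqrt{a/(2T)}$ gives

$$\inf_{\lambda>0}\Big\{\lambda T+F(\lambda)+\frac a{2\lambda}\Big\}\le\inf_{\lambda>0}\{\lambda T+F(\lambda)\}+\sqrt{2aT}.\tag{4}$$

**Lemma A.2** (Kolmogorov's lower bound; Stout, 1974, Theorem 5.2.2)**.** *For each $\delta>0$ there is $B$ with the following property. Let $S$ be a sum of independent centered variables bounded by $2$ in absolute value, and let $\sigma^2=\operatorname{Var}S$. If $B\le u\le\sigma/B$, then $\mathbb P(S>u\sigma)\ge e^{-(1+\delta)u^2/2}$.*

## B Proof of Theorem 3.1: Minimax Lower Bound

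Fix $q$ and $A$. Write $k=|A|$, $\gamma=\gamma(q)$ and $s=\min_{i\in A}S_i(k,q)$. We show that eventually $\mathfrak R\ge(1-q)s-O(\varepsilon_n)$. By (3) and $\mathfrak R\ge0$, we may assume $1-q\ge1/n$ and $s\ge10\varepsilon_n$.

Set

$$M:=\lfloor K^{1/n}\rfloor,\qquad\Delta:=\log M,\qquad a_j:=M^j/k.$$

Eventually $L/(2n)\le\Delta\le L/n$.

**(i) A schedule for each arm.** Discard the arms of $A$ with $x_i^q>a_1$. There are at most $k/M\le k/2$ of them. For each remaining arm, choose $y_i$ with $W_i(k,q,y_i)\ge s-\varepsilon_n$, and put

$$\Gamma_i:=\phi_i'(y_i)-\gamma,\qquad v_i:=v(\Gamma_i).$$

By (3), $v_i\ge40/n$ and $\log(ky_i)\ge40\Delta$. Hence the largest integer $J_i$ with $a_{J_i+2}\le y_i$ lies in $[1,2n]$, and $J_i\Delta\le L$. Since $x_i^q\le a_1\le y_i$, we have $\phi_i'(a_1)\ge\gamma$ and $0\le\Gamma_i<2$.

For $1\le j\le J_i$, let $c_{i,j}:=\phi_i'(y_i)-\phi_i'(a_j)\ge0$. Monotonicity of $\phi_i'$ bounds the integral in $W_i$ by

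$$\sum_{j=1}^{J_i}\frac{\Delta}{\lambda+c_{i,j}}+\frac{3\Delta}{\lambda}.$$

Lagrange duality and (4) therefore give

$$\max_{T_j\ge0,\ \sum_jT_j\le T}\ \sum_{j=1}^{J_i}\Big(\sqrt{2v_iT_j\Delta}-T_jc_{i,j}\Big)=\inf_{\lambda>0}\Big\{\lambda T+\frac{v_i}2\sum_{j=1}^{J_i}\frac\Delta{\lambda+c_{i,j}}\Big\}\ge s-O(\varepsilon_n).$$

At a maximizer every summand is nonnegative. Round each $T_j$ down to a multiple of $\tau:=\lfloor T/n^2\rfloor$. The summands stay nonnegative, and their sum falls by at most $2n\sqrt{2\tau\Delta}=O(\varepsilon_n)$. In particular, eventually

$$T_j>0\quad\Longrightarrow\quad c_{i,j}\le\sqrt{2\Delta/\tau}\le1/n.\tag{5}$$

**(ii) A common schedule.** The tuple consisting of $J_i$, the rounded schedule, and $\lceil n\Gamma_i\rceil/n$ takes a number of values bounded in terms of $n$ alone. So eventually at least $2k/M^2$ arms share one tuple $(J,(T_j),\bar\Gamma)$. Here $\bar\Gamma\in[0,2]$. Put

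$$\bar v:=v(\bar\Gamma),\qquad \mathsf G:=\sum_j\sqrt{2\bar vT_j\Delta},\qquad C_i:=\sum_jT_jc_{i,j}.$$

We have $\bar v\ge v_i-2/n\ge38/n$ and $\sum_j\sqrt{T_j\Delta}\le\sqrt{TL}$. Hence each of these arms satisfies

$$C_i\le\mathsf G-s+O(\varepsilon_n),\qquad C_i\le\sqrt{2TL}.\tag{6}$$

Let $N:=\lceil1/a_{J+2}\rceil\le2/a_{J+2}$. Choose $NM^J\le2k/M^2$ of these arms, and call them *players*.

**(iii) The comparator and the rewards.** Stage $j\in[J]$ lasts $T_j$ rounds and starts with $NM^{J+1-j}$ surviving players, split into groups of size $M$. In each group, the player with the largest sum of $\zeta_{t,i}$ over the stage survives, with ties broken by index. After stage $J$ there are $N$ *winners*.

Define the comparator $\theta$ as follows:

- a non-player has $\theta_i=x_i^q$;
- a player eliminated in stage $j$ has $\theta_i=a_j$;
- the winners share the remaining mass $P$ equally.

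Since $NM^{J+1-j}a_j\le2/M$, the eliminated players have total mass at most $4n/M$, which is eventually at most $1/(2n)$. The number $P$ is deterministic, and eventually

$$1\ge P\ge1-q-\frac1{2n}\ge\frac1{2n},\qquad a_J\le P/N\le a_{J+2}.$$

Thus $\theta_i\le y_i$ for every player.

In a round $t$ of stage $j$, set $b_{t,i}:=a_j$ for the surviving players. For all other arms, and for all arms after the tournament, set $b_{t,i}:=\theta_i$. These numbers are $\mathcal F_{t-1}$-measurable and satisfy $b_{t,i}\le\theta_i$. Let $g_{t,i}:=\phi_i'(b_{t,i})$ for players, and $g_{t,i}:=\gamma$ for non-players. In both cases $g_{t,i}$ is a subgradient of $\phi_i$ at $b_{t,i}$, and it lies in $[\gamma,\gamma+\bar\Gamma]$. Set

$$m_{t,i}:=g_{t,i}-\gamma-\min\{\bar\Gamma,1\}\in[-1,1].$$

During the tournament, the surviving players receive independent $\pm1$ rewards with these means. Every other reward equals its mean. The whole sequence can be drawn before the learner acts.

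**(iv) The comparator's loss.** The vectors $m_t$ and $g_t$ differ by a constant vector. For any $\pi\in\Pi$, the subgradient inequality therefore gives

$$J(\pi;m_t)-J(\theta;m_t)\le\sum_i\big\{\phi_i(\theta_i)-\phi_i(b_{t,i})-g_{t,i}(\theta_i-b_{t,i})\big\}.$$

Only surviving players contribute to the sum, and in stage $j$ player $i$ contributes at most $\theta_ic_{i,j}$. By (6),

$$\sum_t\mathrm{gap}_t\le\sum_{i\text{ player}}\theta_iC_i\le P(\mathsf G-s)+O(\varepsilon_n).\tag{7}$$

**(v) The comparator's gain.** Consider a stage with $T_j>0$, and condition on the past. A surviving player has mean

$$(\bar\Gamma-1)_+-(\bar\Gamma-\Gamma_i)-c_{i,j}.$$

By (5), this is within $2/n$ of $(\bar\Gamma-1)_+$. Its variance per round is therefore at least $\bar v-4/n\ge34/n$.

Lemma A.2 eventually applies with $\delta=1/n$ and $u=(1-1/n)\sqrt{2\Delta}$. It shows that each player's centered sum exceeds

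$$(1-1/n)\sqrt{2(\bar v-4/n)T_j\Delta}$$

with probability at least $M^{-1+1/n}$. All members of a group miss this threshold with probability at most $\exp(-M^{1/n})$. There are at most $K$ groups in total, and eventually $K\exp(-M^{1/n})\le1/n$.

Let $X:=\sum_t\zeta_t$. With probability at least $1-1/n$, every winner thus has $X_i\ge\mathsf G-O(\varepsilon_n)$. Non-players have $X_i=0$, and eliminated players contribute at least $-\|X\|_\infty/(2n)$ to $\langle\theta,X\rangle$. Using (2) on the exceptional event,

$$\mathbb E\langle\theta,X\rangle\ge P\mathsf G-O(\varepsilon_n).$$

Combining this with (7) and Lemma A.1 gives $\mathfrak R\ge Ps-O(\varepsilon_n)\ge(1-q)s-O(\varepsilon_n)$. □

## C Proof of Theorem 3.2: Regret Upper Bound

Fix a reward law, and let $\theta$ be a measurable hindsight optimizer. We show that eventually $\mathcal R\le\mathcal V+O(\varepsilon_n)$. The first term of $\mathcal R$ is at most $\sqrt{2TL}$, so we may assume

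$$\mathbb E\sum_t\mathrm{gap}_t\le\sqrt{2TL}.\tag{8}$$

Given $\mathcal F_T$, draw $I\sim\theta$. Then $\theta^t:=\mathbb E[\theta\mid\mathcal F_t]$ is the conditional law of $I$ given $\mathcal F_t$. The vector $\theta^0$ is deterministic, and $\theta^t_I>0$ almost surely.

In this appendix, set $M:=K^{1/n^2}$ and $\tau:=\lfloor T/(n+1)\rfloor$. Let $t_{-1}:=0$ and $t_j:=T-(n-j)\tau$ for $0\le j\le n$. Eventually $T/(2n)\le\tau\le t_0\le2T/n$. Define

$$U_j:=\log\theta_I^{t_j}+(j+1)\log M\qquad(-1\le j\le n),$$

and, for $0\le j\le n$,

$$d_j:=U_j-U_{j-1},\qquad X_j:=\sum_{t_{j-1}<t\le t_j}\zeta_{t,I},\qquad Q_j:=\sum_{t_{j-1}<t\le t_j}(1-m_{t,I}^2).$$

**(i) Charging the sampled arm.** Let $Y:=\theta_I/n$. Define the nonincreasing function $c$ by $c(x):=\phi_I'(Y)-\phi_I'(x)$ for $0<x<Y$, and $c(x):=0$ for $x\ge Y$.

For $t\le s$, comparison with the policy $\theta^{t-1}$ and Jensen's inequality give

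$$\mathbb E\,\mathrm{gap}_t\ge\mathbb E\psi(\theta)-\mathbb E\psi(\theta^{t-1})\ge\mathbb E\psi(\theta)-\mathbb E\psi(\theta^s).$$

All terms are finite, because $\psi(\theta)\le\min\psi+2$ and each $\phi_i$ is bounded below. The last difference is the expected sum of the coordinate Bregman divergences $B_{\phi_i}(\theta_i,\theta_i^s)$. A coordinate with $\theta_i^s\in\{0,1\}$ has $\theta_i=\theta_i^s$ almost surely and contributes zero. For $0<x<y/n$,

$$B_{\phi_i}(y,x)=\int_x^y(\phi_i'(u)-\phi_i'(x))\,du\ge(1-1/n)\,y\,\big(\phi_i'(y/n)-\phi_i'(x)\big).$$

Hence $\mathbb E\,\mathrm{gap}_t\ge(1-1/n)\,\mathbb E\,c(\theta_I^s)$.

Apply this with $s=t_{j-1}$ to the $\tau$ rounds ending at $t_{j-1}$, for each $j\in[n]$. These sets of rounds are disjoint. The noise in the first $t_0$ rounds contributes at most $\sqrt{2t_0L}=O(\varepsilon_n)$ to $\mathcal R$. Together with (8), this gives

$$\mathcal R\le\mathbb E\,\Xi+O(\varepsilon_n),\qquad\Xi:=\sum_{j=1}^n\big\{X_j-\tau\,c(\theta_I^{t_{j-1}})\big\}.\tag{9}$$

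**(ii) A good event.** Define

$$\mathcal H:=\{i:\theta_i>M\theta_i^0\},\qquad\mathcal Q:=\Big\{\frac1n,\dots,\frac{n-1}n\Big\},\qquad\mathcal B:=\Big\{\frac{l}{n^2}\sqrt{\frac LT}:l=0,\dots,5n^3\Big\}.$$

Let $\mathcal G$ be the event on which the following four statements hold.

- (a) $bX_j-\frac12b^2e^{2b}Q_j\le d_j$ for all $b\in\mathcal B$ and $0\le j\le n$.
- (b) $\theta_I^0\ge1/(MK)$.
- (c) For every $q\in\mathcal Q$ and every power of two $k\in[2,K]$, if $\theta_I^0\le1/(Mk)$ then $(1-q)S_I(k,q)\le\mathcal V$.
- (d) $\sum_{i\in\mathcal H}x_i^q\le1/n$ for all $q\in\mathcal Q$.

For (a), note that $|\zeta_{t,i}|\le2$ and that its conditional variance is at most $1-m_{t,i}^2$. Therefore

$$\mathbb E[e^{b\zeta_{t,i}}\mid\mathcal F_{t-1}]\le\exp\big(\tfrac12b^2e^{2b}(1-m_{t,i}^2)\big).$$

Conditioning on $\mathcal F_{t_j}$, summing over the value of $I$, and applying this inequality in each round of the block yields

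$$\mathbb E\Big[\exp\big(bX_j-\tfrac12b^2e^{2b}Q_j\big)\,\theta_I^{t_{j-1}}/\theta_I^{t_j}\Big]\le1.$$

By Markov's inequality, each instance of (a) fails with probability at most $1/M$. The same bound holds for (b), since $I$ has law $\theta^0$.

By the definition of $\mathcal V$, fewer than $k$ arms satisfy $(1-q)S_i(k,q)>\mathcal V$. So each instance of (c) also fails with probability at most $1/M$. Finally, $\mathbb P(i\in\mathcal H)\le1/M$ for every $i$, so each instance of (d) fails with probability at most $n/M$.

Thus $\mathbb P(\mathcal G^c)=O(n^4+nL)/M$, which is eventually at most $1/n$. By (2), $\mathcal G^c$ contributes at most $O(\varepsilon_n)$ to $\mathbb E\,\Xi$.

**(iii) Noise along the path.** Work on $\mathcal G$. Taking $b=0$ in (a) shows that $d_j\ge0$. By (b),

$$\sum_{j=1}^nd_j\le\log(\theta_I/\theta_I^0)+(n+1)\log M\le2L.\tag{10}$$

For $j\in[n]$, put $d_j':=d_j+L/n^2$ and $Q_j':=Q_j+\tau/n$. The number $b^*:=\sqrt{2d_j'/Q_j'}$ lies between $n^{-1/2}\sqrt{L/T}$ and $4n\sqrt{L/T}$. Hence $\mathcal B$ contains a point of $[b^*,(1+1/n)b^*]$. Using this point in (a) gives, eventually, $X_j\le(1+2/n)\sqrt{2d_j'Q_j'}$. Cauchy–Schwarz and (10) then yield

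$$\sum_{j=1}^nX_j\le\sum_{j=1}^n\sqrt{2d_jQ_j}+O(\varepsilon_n).\tag{11}$$

Two cases are now negligible.

- If $\theta_I\le2nM\theta_I^0$, the middle expression in (10) is eventually $O(L/n)$. So $\Xi\le O(\varepsilon_n)$.
- Otherwise $I\in\mathcal H$. Put $p:=\sum_{i\in\mathcal H}\theta_i$. The event $\{I\in\mathcal H,\ p\le4/n\}$ has probability at most $4/n$, and (11) gives $\Xi\le O(\sqrt{TL})$. This case contributes at most $O(\varepsilon_n)$.

It remains to treat $\mathcal E:=\mathcal G\cap\{\theta_I>2nM\theta_I^0,\ p>4/n\}$.

**(iv) The variance constraint.** Suppose that (d) holds and $p>4/n$. Let $q\in\mathcal Q$ be the point with

$$1-p+2/n\le q<1-p+3/n.$$

Then $\sum_{i\notin\mathcal H}(x_i^q-\theta_i)_+\ge q-1/n-(1-p)\ge1/n$. So mass up to $1/n$ can be added to arms outside $\mathcal H$ without raising any receiving arm above its floor. Each unit of added mass earns at least $-1$ and increases the regularizer by at most $\gamma(q)$.

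For $i\in\mathcal H$, let $\Gamma_i:=\phi_i'(\theta_i/n)-\gamma(q)$. Move mass $\theta_i/n$ in this way from each $i\in\mathcal H$ with $m_{t,i}<\Gamma_i-1$. Each unit removed from arm $i$ reduces the regularizer by at least $\phi_i'(\theta_i/n)$. Comparing $\theta$ with the resulting policy gives

$$\mathrm{gap}_t\ge\frac1n\sum_{i\in\mathcal H}\theta_i(\Gamma_i-1-m_{t,i})_+.$$

On $\mathcal E$, define $D:=2\sum_t(\Gamma_I-1-m_{t,I})_+$. By (8), eventually

$$\mathbb E[D\mathbf 1_{\mathcal E}]\le2n\sqrt{2TL}\le T/n.\tag{12}$$

For $m\in[-1,1]$ we have $1-m^2\le v(m+1)\le v(\Gamma)+2(\Gamma-1-m)_+$. With (10), this shows that on $\mathcal E$,

$$\sum_{j=1}^n\sqrt{2d_jQ_j}\le\sum_{j=1}^n\sqrt{2v(\Gamma_I)\tau d_j}+2\sqrt{LD}.\tag{13}$$

**(v) Comparing the path with a score.** On $\mathcal E$ we have $2<1/(M\theta_I^0)\le K$. Let $k$ be the largest power of two not exceeding this number. Then

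$$M\theta_I^0\le1/k<2M\theta_I^0<Y.$$

Let $\tilde U_j$ be the projection of $U_j$ onto $[\log(1/k),\log Y]$, and put $\tilde d_j:=\tilde U_j-\tilde U_{j-1}\in[0,d_j]$. Since $(U_j)$ is nondecreasing, eventually

$$\sum_{j=1}^n(d_j-\tilde d_j)\le\Big(\log\frac1k-U_{-1}\Big)+(U_n-\log Y)\le\log(2n)+(n+2)\log M=O(L/n).$$

Replacing $d_j$ by $\tilde d_j$ on the right of (13) therefore costs $O(\varepsilon_n)$. Moreover, $c(e^{\tilde U_j})\le c(e^{U_j})\le c(\theta_I^{t_j})$.

For every $\lambda>0$, the AM–GM inequality and the monotonicity of $c$ give

$$\begin{aligned}\sum_{j=1}^n\Big\{\sqrt{2v(\Gamma_I)\tau\tilde d_j}-\tau c(e^{\tilde U_{j-1}})\Big\}&\le\lambda T+\frac{v(\Gamma_I)}2\sum_{j=1}^n\frac{\tilde d_j}{\lambda+c(e^{\tilde U_{j-1}})}\\&\le\lambda T+\frac{v(\Gamma_I)}2\int_{1/k}^Y\frac{dx}{x(\lambda+c(x))}.\end{aligned}$$

The infimum of the last expression over $\lambda$ is $W_I(k,q,Y)$. By (c), (3), (11) and (13), on $\mathcal E$,

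$$\Xi\le\min\Big\{\frac{\mathcal V}{1-q},\sqrt{2TL}\Big\}+2\sqrt{LD}+O(\varepsilon_n).$$

Both $p$ and $q$ are $\mathcal F_T$-measurable, and $\mathbb P(\mathcal E\mid\mathcal F_T)\le p<1-q+3/n$ whenever $q$ is defined. Taking expectations and using (12) gives $\mathbb E[\Xi\mathbf 1_{\mathcal E}]\le\mathcal V+O(\varepsilon_n)$. The theorem follows from (9) and Lemma A.1. □

## D Proof of Theorem 4.1: Shannon Crossover

Set $R=1$, and replace $H$ by $\bar H:=H+L\in[0,L]$. Then $\Phi(w)=\eta^{-1}\log(K^{-1}\sum_ie^{\eta w_i})$. Put

$$t_*:=\eta^2/L_*=\max\{1,\eta,\eta^2/L\},\qquad x:=\sqrt{T/(2t_*)}.$$

We must show $\mathfrak R\sim\eta G(x)$. By passing to subsequences, we may assume that $x$ is bounded or that $x\to\infty$.

**(i) The C-FTRL bound.** This step is the usual potential analysis; compare Lee et al. (2026, Appendix C). Let $\tau_t:=\xi+t/\eta$ and

$$\Psi_t:=\max_{\pi\in\Pi}\Big\{\sum_{s\le t}\langle r_s,\pi\rangle-\tau_t\bar H(\pi)\Big\}.$$

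The Gibbs formula and Hoeffding's lemma give

$$\begin{aligned}\Psi_t&=\sum_{s<t}\langle r_s,\pi_t\rangle-\tau_t\bar H(\pi_t)+\tau_t\log\sum_i\pi_{t,i}e^{r_{t,i}/\tau_t}\\&\le\Psi_{t-1}+J_\eta(\pi_t;r_t)+\min\{2,1/(2\tau_t)\}.\end{aligned}$$

Since $\Psi_0=0$ and the comparator earns at most $\Psi_T+\xi L$, the regret is at most

$$\xi L+\sum_{t=1}^T\min\Big\{2,\frac1{2(\xi+t/\eta)}\Big\}.\tag{14}$$

**(ii) Bounded $x$.** The hypotheses exclude $t_*=1$ and $t_*=\eta$ far enough along the sequence, since either would force $x\to\infty$. Hence $L_*=L\le\eta$ and $T/L\to\infty$.

The bound (14) is at most $\xi L+\frac\eta2\log(1+T/(\eta\xi))$. By (1), its minimum over $\xi$ is $\eta G(x)$. Corollary 5.1 with uniform $\rho$, whose proof uses only Section 3, gives $\mathfrak R\ge\eta G(x)-o(\sqrt{TL})$. Finally, $\eta G(x)=\sqrt{TL/2}\,G(x)/x=\Omega(\sqrt{TL})$.

**(iii) Diverging $x$: upper bound.** Now $\eta G(x)\sim\frac\eta2\log(T/t_*)$. Take $\xi=\eta/L$ in (14). Each summand is at most $2\eta/t_*$, as one checks for each of the three possible values of $t_*$. Each is also at most $\eta/(2t)$. So the regret is at most $\frac\eta2\log(T/t_*)+4\eta$.

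**(iv) Diverging $x$: lower bound.** We use a shrinkage adversary in the spirit of Takimoto and Warmuth (2000), and compare with the mean-reward oracle as in Lee et al. (2026).

Fix a large $\kappa$, and let $s:=\kappa t_*$. Draw the variables $(1+w_i)/2$ independently from $\mathrm{Beta}(s/2,s/2)$. Given $w$, draw independent $\pm1$ rewards with means $w_i$. The posterior mean is $\hat w_t=\sum_{u\le t}r_u/(s+t)$. Comparing with the optimal policy for $w$, and using $\mathbb E\Phi(w)\ge\mathbb E\Phi(\hat w_T)$, gives

$$\mathfrak R\ge\sum_{t=1}^T\mathbb E[\Phi(w)-\Phi(\hat w_{t-1})]\ge\sum_{t=1}^Tt\,\mathbb E[\Phi(\hat w_t)-\Phi(\hat w_{t-1})].\tag{15}$$

Fix $t$, and write $z=\hat w_{t-1}$, $h=\hat w_t-z$ and $\pi=\nabla\Phi(z)$. Given the past, the coordinates of $h$ are independent and centered, with variances $(1-z_i^2)/(s+t)^2$. Also $\|h\|_\infty\le2/s$.

The Hessian of $\Phi$ is $\eta$ times the variance form of the Gibbs policy. Along the segment from $z$ to $z+h$, this policy is coordinatewise at least $e^{-4/\kappa}\pi$. Taylor's formula therefore yields

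$$\mathbb E[\Phi(z+h)-\Phi(z)]\ge\frac{\eta e^{-4/\kappa}}{2(s+t)^2}\,\mathbb E\sum_i\pi_i(1-\pi_i)(1-z_i^2).\tag{16}$$

The last sum is at least $1-\max_i\pi_i-\sum_i\pi_iz_i^2$. We bound the two subtracted terms. By Hoeffding's lemma, each $z_i$ is sub-Gaussian with variance proxy $\sum_{u\ge1}(s+u)^{-2}\le1/s$.

First, Jensen's inequality gives $\log\max_i\pi_i\le Z-L$, where $Z:=\eta(\max_iz_i-K^{-1}\sum_iz_i)\ge0$. We have $\mathbb EZ\le\eta\sqrt{2L/s}\le L\sqrt{2/\kappa}$. Markov's inequality at level $L/2$ gives

$$\mathbb E\max_i\pi_i\le K^{-1/2}+\sqrt{8/\kappa}.$$

Second, $\bar H(\pi)\le2\eta$ and $\mathbb Ee^{sz_i^2/4}\le\sqrt2$. The Gibbs variational inequality gives

$$\mathbb E\sum_i\pi_iz_i^2\le\frac4s\,\mathbb E\Big[\bar H(\pi)+\log\frac1K\sum_ie^{sz_i^2/4}\Big]\le\frac{10}\kappa.$$

Finally,

$$\sum_{t=1}^T\frac t{(s+t)^2}\ge\log\frac{s+T+1}{s+1}-1\ge\log\frac T{t_*}-\log(2\kappa)-1.$$

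Substituting into (15) and (16),

$$\liminf\frac{\mathfrak R}{\frac\eta2\log(T/t_*)}\ge e^{-4/\kappa}\Big(1-\sqrt{8/\kappa}-10/\kappa\Big).$$

Letting $\kappa\to\infty$ completes the proof. □

## E Computations for Standard Regularizers

By Theorems 3.1 and 3.2, it suffices to evaluate $\mathcal V$.

*Proof of Corollary 5.1.* The integral in Definition 2.1 equals $\eta\log(1+\log(ky)/(\eta\lambda))$. By (1),

$$W_i(k,q,y)=\Lambda\Big(v\big(\eta^{-1}\log\tfrac{y}{q\rho_i}\big),\ \log(ky)\Big).$$

Its infimum representation shows that $\Lambda$ is nondecreasing in both arguments. By (4), $\Lambda(a+\delta,\ell)\le\Lambda(a,\ell)+\sqrt{2\delta T\ell}$.

If $\eta\le L(T/L)^{1/4}$, then $\eta=o(\sqrt{TL})$. Both $\mathcal V$ and the claimed expression are then at most $\Lambda(1,L)=o(\sqrt{TL})$.

Otherwise $L/\eta=o(1)$. Every set of $k$ arms contains an arm with $\rho_i\le\rho_k$. For that arm, the argument of $v$ is at least $\eta^{-1}(\log(1/\rho_k)-L)$, which proves the upper bound. For the lower bound take $A=[k]$, $q=1/K$ and $y\uparrow1$. For each arm of $A$, the argument of $v$ is then at most $\eta^{-1}(\log(1/\rho_k)+L)$.

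For the last claim, write $\Lambda(a,\ell)=\sqrt{aT\ell/2}\,G(x)/x$ with $x=\sqrt{T\ell/(2a)}/\eta$. This is $\Omega(\sqrt{TL})$ exactly when $a$ and $\ell/L$ are bounded away from zero and $x$ is bounded. □

*Proof of Corollary 5.2.* By symmetry, take $k=K$. Put $\ell=\log K_{\rm eff}$ and $w=aK^\beta/\eta$. The argument of $v$ is

$$\Gamma=\frac a\eta\big((K/q)^\beta-y^{-\beta}\big)\le wq^{-\beta}.$$

For the lower bound we may assume $\ell>0$. Let $y\uparrow1$. For $x\ge e^{-\ell}$, the derivative term in the integrand is at most $aK_{\rm eff}^\beta/\eta\le T^{-1/2}$. Hence

$$S_i(K,q)\ge\inf_{\lambda>0}\Big\{\lambda T+\frac{v(wq^{-\beta})\,\ell}{2(\lambda+T^{-1/2})}\Big\}\ge\sqrt{2v(wq^{-\beta})T\ell}-\sqrt T.$$

For the upper bound, split the integral at $\min\{y/2,e^{-\ell}\}$. The upper part is at most $(\ell+\log2)/\lambda$. The lower part is nonempty only if $K_{\rm eff}<K$, and it is then at most

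$$\frac{\eta e^{-\beta\ell}}{a\beta(1-2^{-\beta})}=O_\beta(\sqrt T).$$

Thus $W_i\le\sqrt{2v(\Gamma)T\ell}+O_\beta(\sqrt T)$.

If $Ky\le e^{\sqrt L}$, then $W_i=o(\sqrt{TL})$ by (3). Otherwise $\Gamma\ge(1-e^{-\beta\sqrt L})wq^{-\beta}$. Since $v$ is Lipschitz and vanishes beyond $2$, this gives $v(\Gamma)\le v(wq^{-\beta})+o(1)$ uniformly. Multiplying by $1-q$ and taking the supremum proves the claim. □

*Proof of Corollary 5.3.* Here $\phi_i'(x)=2Kx$ and $\gamma(q)=2q$. Put $K'=[\eta/\sqrt T]_1^K$.

For the lower bound assume $K'>1$, and let $y\uparrow K'/K$ and $q\downarrow0$. The derivative term and the argument of $v$ are both at most $2/\sqrt T\le1$. As above, $\mathcal V\ge\sqrt{2T\log K'}-2\sqrt T$.

For the upper bound, if $Ky\le K'L$ then (3) gives $W_i\le\sqrt{2T\log(K'L)}$. Otherwise $K'<K$, so $K'\ge\eta/\sqrt T$. For $x\le y/2$, the derivative term is then at least $Ky/\eta\ge L/\sqrt T$. The integral is at most $\sqrt T+(\log2)/\lambda$, so $W_i=O(\sqrt T)$. □
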